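# Generic Dual Convergence for Penalty-Proximal Algorithms with a Geometric Parameter in Subanalytic Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier estimates of the penalty-proximal point algorithm with a fixed proximal metric and a geometrically decreasing penalty parameter. The program is convex and solvable, satisfies Slater's condition, and has subanalytic, possibly nonsmooth, data. The penalty belongs to a class containing the exponential penalty and the logarithmic and inverse barriers. We assume no second-order condition, no strict complementarity and no restriction on the geometric ratio.

When the primal solution is unique, we prove that for every metric in an open set of full measure the dual sequence converges from every starting point, with finitely many possible limits. Without uniqueness, dual convergence holds for almost every metric: from almost every starting point for differentiable data and exact steps, and almost surely under small independent errors with densities in general. A planar quadratic example shows that the limit need not be the center of the dual optimal set, which disproves two published theorems. Another example shows that subanalyticity cannot be replaced by $C^\infty$ smoothness.

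**Keywords.** Convex programming, penalty function, proximal point algorithm, dual convergence, o-minimal structure.

**AMS Classification.** 90C25, 49M37, 32B20.

## 1. Introduction

A penalty method attaches a multiplier estimate to each primal iterate. When the multiplier is not unique, one wants to know whether these estimates converge. For exact minimizers of the penalty function, this is a question about the dual optimal path [1, 2]. For penalty-proximal algorithms, which make one proximal step per value of the penalty parameter, dual convergence was established for linear programs in [3, 4].

Alvarez, Carrasco and Champion [5] considered differentiable convex programs. They stated that, given primal convergence and mild conditions on the parameters, the estimates converge to a multiplier determined by the penalty function alone, the $\theta^*$-center. They left the nonsmooth case open. We show in §4.4 that their Theorems 3.1 and 4.1 are false. With curved constraints and a geometric penalty parameter, as in their numerical experiment, the iterates may lag behind the optimal path. The multipliers then depend on how the iterates approach their limit, and they may oscillate forever. Thus dual convergence in this regime is unsettled even for polynomial data.

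We prove dual convergence for subanalytic convex programs, smooth or not, with any geometric ratio and a generic proximal metric. The class contains all programs with semialgebraic or real-analytic convex data. The hypotheses on the program and on the penalty are listed in §2. In §3 we show that, under a nondegeneracy condition, the primal sequence follows one of three asymptotic regimes. In §4 a dimension count shows that, for a generic metric, this condition holds and each regime allows only finitely many dual cluster points. Theorem 4.1 then covers all starting points when the primal solution is unique. Theorem 4.2 treats nonunique solutions, for almost all starting points or under random errors. For a given program the Euclidean metric may be exceptional, and we do not decide that case.

The problem is related to Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński [6], whose characteristic exponents we adapt in §3. The stronger non-oscillation conjecture for gradient flows is proved in the recent preprints [7, 8], whereas smooth convex functions can behave badly [9]. Our iteration is discrete, time-dependent and inexact, and we do not use [7, 8]. Step 2 of the proof of Theorem 3.1 is a discrete form of the classical logarithmic convexity, or frequency, argument. Counting dimensions on subdifferential graphs is a known route to genericity [10]; here it is applied to rescaled limits of such graphs.

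## 2. The Penalty-Proximal Scheme and Basic Estimates

Let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex, put $F=(f_1,\dots,f_m)$, and consider

$$(P)\qquad \min\{f_0(x)\mid F(x)\le 0\}.$$

We assume that the solution set $S(P)$ is nonempty and that

$$\exists \hat x\in\mathbb R^d,\quad f_i(\hat x)<0\quad (i=1,\dots,m).\tag{S}$$

Let $v$ be the optimal value and $L(x,\lambda)=f_0(x)+\lambda\cdot F(x)$. The dual optimal set $S(D)=\{\lambda\ge0\mid \inf_xL(x,\lambda)=v\}$ is nonempty and compact. The penalty function is

$$f(x,r)=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r),\qquad r>0.$$

We make the following assumptions.

**(H₁)** The function $\theta$ is closed and convex, with domain $]-\infty,\kappa[$ for some $\kappa\in[0,\infty]$. On its domain it is $C^1$ and strictly convex, with $\theta'>0$. Moreover, $\theta'(u)\to\infty$ as $u\nearrow\kappa$, and $\theta'(u)=O(1/|u|)$ as $u\to-\infty$.

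**(H₂)** Each $f_i$ is subanalytic, and $\theta$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

The choices $e^u$, $-\ln(-u)$ and $-1/u$ are all admissible. If $\theta$ is bounded below, the *$\theta^*$-center* is the unique minimizer over $S(D)$ of $\Theta(\lambda)=\sum_i\theta^*(\lambda_i)$, where $\theta^*$ is the Fenchel conjugate.

Below, *definable* refers to $\mathbb R_{\rm an,exp}$. We use the following standard facts [11, 12]:

- bounded definable functions of one variable have one-sided limits;
- curve selection, $C^1$ cell decomposition, uniform finiteness and the fiber dimension formula hold;
- the frontier $\overline X\setminus X$ of a nonempty definable set has smaller dimension than $X$.

On bounded boxes the $f_i$ are globally subanalytic, hence definable. For globally subanalytic objects we also have Puiseux expansions and the Łojasiewicz inequality.

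Given a symmetric positive definite matrix $Q$, called the *metric*, set

$$J_r(p)=\operatorname*{argmin}_x\Big\{f(x,r)+\tfrac12(x-p)^TQ(x-p)\Big\},\qquad \Lambda_r(p)=\big(\theta'(f_i(J_rp)/r)\big)_{i=1}^m.$$

Starting from $x^0\in\mathbb R^d$, the algorithm generates

$$p^k=x^{k-1}+\eta^k,\qquad x^k=J_{r_k}(p^k),\qquad \lambda^k=\Lambda_{r_k}(p^k),\tag{PPPA}$$

where the parameters and errors satisfy

$$r_k=r_0q^k\ \text{ with } r_0>0,\ 0<q<1,\qquad \eta^k=o(\sqrt{r_k}).\tag{H$_3$}$$

For $Q=I/h$ this is the scheme of [5] with constant step $h$ and exact subgradients. Approximate subgradients are treated in Remark 4.2. The numbers $r_0$ and $q$ are fixed, and we write

$$\delta_k=\sqrt{r_k},\qquad a=q^{-1/2}.$$

Let $\varphi$ equal $f_0-v$ on the feasible set and $+\infty$ elsewhere. Let $J_0$ be its proximal map in the metric $Q$.

A linear change of variables turns $Q$ into the identity and preserves all the hypotheses. *Until the end of §3 we therefore take $Q=I$*, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. The letter $C$ denotes varying constants.

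**Lemma 2.1.** *Assume* (S) *and* (H₁). *For $p,p'$ in a bounded set and $r>0$ small, the following hold.*

(i) *$J_rp$ and $\Lambda_rp$ are bounded and continuous in $(p,r)$.*

(ii) *$|J_rp-J_0p|\le C\sqrt r$.*

(iii) *If $r\to0$ and $p-p'=o(\sqrt r)$, then $\Lambda_rp-\Lambda_rp'\to0$.*

(iv) *If $r\to0$ and $p\to x^*\in S(P)$, then all cluster points of $\Lambda_rp$ lie in $S(D)$.*

*Proof.* (i) Put $x=J_rp$, $u=F(x)/r$ and $\lambda=\Lambda_rp$. By the chain rule, $(x,\lambda)$ is characterized by $p-x\in\partial_xL(x,\lambda)$ and $\lambda_i=\theta'(u_i)$. By (H₁), $-s\theta'(s)\le C+\theta'(s)$ for all $s<\kappa$, so

$$\lambda\cdot F(x)\ge-r(C+|\lambda|_1).\tag{1}$$

Choose $b>0$ with $f_i(\hat x)\le-2b$ for all $i\ge1$. Since $x$ minimizes $L(\cdot,\lambda)+\frac12|\cdot-p|^2$, for $r\le b$ we obtain

$$f_0(x)+\tfrac12|x-p|^2+b|\lambda|_1\le f_0(\hat x)+\tfrac12|\hat x-p|^2+C.$$

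As $f_0$ has an affine minorant, $x$ and $\lambda$ are bounded. In particular, $u_i\le\bar u$ for some $\bar u<\kappa$. Continuity follows by passing to the limit in the characterization of $(x,\lambda)$.

(ii) If $g\in\partial_xL(x,\lambda)$ and $g'\in\partial_xL(x',\lambda')$, adding the two subgradient inequalities gives

$$(\lambda-\lambda')\cdot(F(x)-F(x'))\le\langle g-g',x-x'\rangle.\tag{2}$$

The point $y=J_0p$ has a multiplier $\mu\ge0$ with $p-y\in\partial_xL(y,\mu)$ and $\mu\cdot F(y)=0$. It is bounded by the argument in (i). Hence (1) and (2) give

$$|x-y|^2\le(\mu-\lambda)\cdot(F(x)-F(y))\le r\,\mu\cdot u+r(C+|\lambda|_1)\le Cr.$$

(iii) With primes denoting the quantities attached to $p'$, inequality (2) yields

$$r\sum_i(\lambda_i-\lambda_i')(u_i-u_i')\le\tfrac14|p-p'|^2=o(r).$$

Each summand is nonnegative, and $\theta'$ is uniformly continuous on $]-\infty,\bar u]$. Thus $\lambda-\lambda'\to0$.

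(iv) By (ii), $x\to x^*$. For any $y$, pass to the limit in

$$L(y,\lambda)\ge f_0(x)-r(C+|\lambda|_1)+\langle p-x,y-x\rangle.\qquad\square$$

**Lemma 2.2.** *Under* (S) *and* (H₁)–(H₃), *the sequence $(x^k)$ converges to some $x^\infty\in S(P)$. Moreover, $\sum_k|p^k-x^k|<\infty$, and*

$$x^k=J_0x^{k-1}+O(\delta_k),\qquad |x^k-x^\infty|\le2\operatorname{dist}(x^k,S(P))+C\delta_k.\tag{3}$$

*Proof.* Fix $x^*\in S(P)$. Proximal maps are nonexpansive, so Lemma 2.1(ii) at $p=x^*$ gives

$$|x^k-x^*|\le|x^{k-1}-x^*|+C\delta_k.\tag{4}$$

Thus $(x^k)$ is bounded, and the first part of (3) follows. Summing geometric errors, we get

$$|x^{k+j}-J_0^jx^k|\le C\delta_k\qquad(j\ge0).\tag{5}$$

Write $D(x)=\operatorname{dist}(x,S(P))$. The exact iterates $J_0^jx$ converge to a solution within distance $2D(x)$ of $x$, and satisfy

$$\varphi(J_0^jx)\le\frac{D(x)^2}{2j},\qquad \sum_{i\ge j}|J_0^{i+1}x-J_0^ix|^2\le\varphi(J_0^jx);$$

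see [13, 14]. With (5), this proves convergence and the second part of (3).

On bounded sets, the Łojasiewicz inequality gives

$$\varphi\ge c\,D^{l_0}\qquad\text{for some } c>0,\ l_0\ge1.\tag{6}$$

Hence $D(x^k)=O(k^{-1/l_0})$. By (5) and the Cauchy–Schwarz inequality,

$$\sum_{k=2n+1}^{4n}|x^k-x^{k-1}|\le D(x^n)+Cn\delta_n.$$

Summing over $n=1,2,4,\dots$ and using $\sum|\eta^k|<\infty$ completes the proof. $\square$

## 3. The Three Asymptotic Regimes

Fix $x^*\in S(P)$, and translate so that $x^*=0$.

**Definition 3.1.**

(a) A sequence $(y_n,g_n)$ is *admissible* if $y_n\to0$, $g_n\in\partial\varphi(y_n)$, $\varphi(y_n)>0$, and $|g_n||y_n|/\varphi(y_n)$ is bounded. The set of limits of $\langle g_n,y_n\rangle/\varphi(y_n)$ along admissible sequences is denoted by $\mathcal L$.

(b) For $l\ge1$, the set $\Sigma_l$ consists of the numbers $\gamma>0$ for which there are $y_n\to0$ and $g_n\in\partial\varphi(y_n)$ with

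$$y_n/|y_n|\to u,\qquad g_n/|y_n|^{l-1}\to\gamma u.$$

(c) The set $\mathcal Z$ consists of the points $z$ for which there are $s_n\searrow0$ and $g_n\in\partial_xf(y_n,s_n)$ with

$$y_n/\sqrt{s_n}\to z,\qquad g_n/\sqrt{s_n}\to(a-1)z.$$

The set $\mathcal L$ is invariant under linear changes of variables, so it does not depend on the metric. The sets $\Sigma_l$ and $\mathcal Z$ may depend on it.

**Theorem 3.1.** *Assume* (S) *and* (H₁)–(H₃), *and let $x^k\to0$. Suppose that*

$$\mathcal Z\text{ is finite},\qquad \Sigma_l\text{ is finite for }l\in\mathcal L\cup\{2\},\qquad a-1\notin\Sigma_2.\tag{N}$$

*Then one of the following holds.*

(I) *$x^k/\delta_k$ converges to a point of $\mathcal Z$.*

(II) *$\delta_k=o(|x^k|)$, and $x^{k-1}-x^k=\gamma x^k+o(|x^k|)$ for some $\gamma>0$.*

(III) *$\delta_k=o(|x^k|/k)$, and $(l-2)k\,(x^{k-1}-x^k)=x^k+o(|x^k|)$ for some $l\in\mathcal L$ with $l>2$.*

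We need two lemmas. The first is a nonsmooth convex version of the characteristic exponents of [6].

**Lemma 3.1.** *The set $\mathcal L$ is a finite set of rationals $l\ge1$. If $\langle g_n,y_n\rangle/\varphi(y_n)\to l$ along an admissible sequence, then $\ln(\varphi(y_n)/|y_n|^l)$ is bounded.*

*Proof.* Consider the globally subanalytic family

$$X_M=\{(y,g)\mid 0<|y|<1,\ g\in\partial\varphi(y),\ \varphi(y)>0,\ |g||y|\le M\varphi(y)\}.$$

By convexity, $\langle g,y\rangle/\varphi(y)\ge1$ on $X_M$.

Take a globally subanalytic curve in $X_M$, parametrized by $\rho=|y|\searrow0$. Puiseux expansions give

$$\rho y'=y+o(\rho),\qquad \varphi(y)\sim b\rho^l,\qquad \rho(\varphi\circ y)'/\varphi(y)\to l,$$

with $b>0$ and $l$ rational. The function $s\mapsto\varphi(y(s))-\langle g(\rho),y(s)\rangle$ is minimal at $s=\rho$, so $(\varphi\circ y)'=\langle g,y'\rangle$. Since $|g|\rho\le M\varphi(y)$, it follows that $\langle g,y\rangle/\varphi(y)\to l$ along the curve.

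By curve selection, $\mathcal L\subset\mathbb Q$. Being definable, $\mathcal L$ is finite. If the last assertion failed, curve selection would give a curve in some $X_M$ on which $\langle g,y\rangle/\varphi(y)\to l$ while $\varphi(y)/|y|^l$ tends to $0$ or $\infty$. We have just excluded this. $\square$

**Lemma 3.2.** *The limits*

$$T(z)=\lim_{r\searrow0}\frac{J_r(\sqrt r\,z)}{\sqrt r},\qquad T_0(z)=\lim_{\tau\searrow0}\frac{J_0(\tau z)}{\tau}$$

*exist locally uniformly and are gradients of convex functions $\Omega$ and $\Omega_0$. The map $T_0$ is positively homogeneous. If $w_1=T_0w_0\ne0$ and $w_2=T_0w_1$, then*

$$|w_1|^2\le|w_0||w_2|,\tag{7}$$

*and equality forces $w_0$ to be a positive multiple of $w_1$.*

*Proof.* For fixed $z$, both quotients are definable in the parameter. They are bounded, by Lemma 2.1(ii) and $J_0(0)=0$, so they converge. As functions of $z$ they are nonexpansive gradients of convex functions. Hence the convergence is locally uniform, and the limits are gradients of convex functions. Homogeneity of $T_0$ is immediate.

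Normalize $\Omega_0(0)=0$. Then $\Omega_0$ is positively homogeneous of degree two, and $2\Omega_0(w)=\langle w,T_0w\rangle$. The gradient inequality between $w_0$ and $sw_1$ reads

$$s^2\langle w_1,w_2\rangle-2s|w_1|^2+\langle w_0,w_1\rangle\ge0\qquad(s\ge0).$$

Thus $|w_1|^4\le\langle w_0,w_1\rangle\langle w_1,w_2\rangle$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Theorem 3.1.* Directly from the definitions:

- if $T(az)=z$, then $z\in\mathcal Z$;
- if $T_0((1+\gamma)u)=u$ with $|u|=1$ and $\gamma>0$, then $\gamma\in\Sigma_2$.

We shall also use an elementary fact. A real sequence with no limit in $[-\infty,\infty]$ crosses every level of some open interval infinitely often in both directions. Put $z^k=x^k/\delta_k$.

*Step 1: $(z^k)$ is bounded.* Then $z^k=T(az^{k-1})+o(1)$. Let $W(z)=\frac12|z|^2-\Omega(az)/a$. Convexity of $\Omega$ gives $W(T(az))\le W(z)-\frac12|T(az)-z|^2$, and so

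$$W(z^k)\le W(z^{k-1})-\tfrac12|z^k-z^{k-1}|^2+o(1).\tag{8}$$

If $W(z^{k-1})\le b<W(z^k)$ infinitely often, then (8) shows that $z^k-z^{k-1}\to0$ and $W(z^k)\to b$ along these indices. Hence $b$ lies in the finite set $W(\mathcal Z)$.

Therefore $W(z^k)$ converges, and (8) gives $z^k-z^{k-1}\to0$ along the whole sequence. The cluster set of $(z^k)$ is then a connected subset of $\mathcal Z$. This proves (I).

*Step 2: $(z^k)$ is unbounded.* Let $\sigma\in\,]0,1[$ satisfy $1/\sigma-1\notin\Sigma_2$. We claim that there is no subsequence along which

$$|z^k|\to\infty,\qquad |x^k|\ge\sigma|x^{k-1}|,\qquad |x^{k+1}|\le\sigma|x^k|.\tag{9}$$

Otherwise, let $(w_0,w_1,w_2)$ be a cluster point of $(x^{k-1},x^k,x^{k+1})/|x^k|$. By (3), $w_1=T_0w_0$ and $w_2=T_0w_1$. Also $|w_0|\le1/\sigma$, $|w_1|=1$ and $|w_2|\le\sigma$. So equality holds in (7), and $w_0=w_1/\sigma$. This gives $1/\sigma-1\in\Sigma_2$, a contradiction.

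By (N), the claim applies to $\sigma=1/a$. Thus there is $M$ such that, for large $k$,

$$|z^k|\ge\max(M,|z^{k-1}|)\quad\Longrightarrow\quad|z^{k+1}|>|z^k|.$$

Being unbounded, $|z^k|$ eventually increases to infinity.

The claim now shows that $|x^k|/|x^{k-1}|$ crosses only finitely many levels in $]0,1[$ downwards infinitely often. Its upper limit is at most $1$ by (4). Hence it converges to some $\sigma\in[1/a,1]$.

If $\sigma<1$, every cluster triple $(w_0,w_1,w_2)$ gives equality in (7). Then (II) holds with $\gamma=1/\sigma-1$. From now on we assume $\sigma=1$.

*Step 3: selection of an exponent.* Since $|x^k|^{1/k}\to1$, the quotient of $\delta_k$ by any fixed power of $|x^k|$ is summable. Set

$$y_k=J_0x^{k-1},\qquad g_k=x^{k-1}-y_k\in\partial\varphi(y_k),\qquad \rho_k=|y_k|,\qquad \varphi_k=\varphi(y_k).$$

By (3) and (6), $\rho_k\sim|x^k|$ and, for large $k$ and a new constant $c>0$,

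$$|g_k|\rho_k\ge\varphi_k\ge c\rho_k^{l_0}.\tag{10}$$

Thus $\delta_k/|g_k|$ is summable, and $y_{k-1}=y_k+g_k+o(|g_k|)$. Define

$$\beta_k=\frac{|g_k|}{\rho_k},\qquad \chi_k=\frac{|g_k|\rho_k}{\varphi_k},\qquad c_k=\frac{\langle g_k,y_k\rangle}{|g_k|\rho_k}\in\,]0,1].$$

We have $|y_k+g_k|^2\ge\rho_k^2+|g_k|^2$ and $\sigma=1$, so $\beta_k\to0$. Consequently,

$$\ln(\rho_{k-1}/\rho_k)=\beta_k(c_k+o(1)).\tag{11}$$

In particular $\sum\beta_k=\infty$, because $\rho_k\to0$.

The subgradient inequality gives $\varphi_{k-1}/\varphi_k\ge1+(1+o(1))\chi_k\beta_k$. For any fixed $l>0$, put

$$A_k^l=\ln(\varphi_k/\rho_k^l),\qquad D_k^l=\min(\chi_k,l+1)-lc_k.$$

Then

$$A_{k-1}^l-A_k^l\ge\beta_k(D_k^l+o(1)).\tag{12}$$

Let $l\in\mathcal L$, and consider a subsequence on which $A_k^l\to b\in\mathbb R$. On any further subsequence where $\chi_k$ is bounded, Lemma 3.1 forces $\chi_kc_k\to l$. Hence, along our subsequence,

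$$\liminf\chi_k\ge l,\qquad \liminf D_k^l\ge0.\tag{13}$$

If moreover $D_k^l\to0$, then $\chi_k\to l$ and $c_k\to1$. In that case $g_k/\rho_k^{l-1}=le^by_k/\rho_k+o(1)$, so $le^b\in\Sigma_l$.

Suppose that $A_{k-1}^l\le b<A_k^l$ infinitely often. Along these indices, (12) gives $A_k^l\to b$ and $\limsup D_k^l\le0$. Thus $le^b\in\Sigma_l$. As $\Sigma_l$ is finite, $A_k^l$ has a limit in $[-\infty,\infty]$.

If this limit were infinite for every $l\in\mathcal L$, Lemma 3.1 would give $\chi_k\to\infty$. By (12), $A_k^{l_0+1}$ would eventually decrease, contrary to (10). We may therefore fix $l\in\mathcal L$ with $A_k^l\to b\in\mathbb R$.

*Step 4: the velocity.* We show that $\chi_k\to l$. Nonexpansiveness gives $|y_k-J_0y_k|\le|g_k|$, and hence $|g_{k+1}|\le|g_k|+C\delta_k$. Since $\delta_k/|g_k|$ is summable,

$$|g_k|\ge(1-o(1))|g_n|\qquad\text{as }k\to\infty,\text{ uniformly in }n\ge k.\tag{14}$$

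Suppose that $\chi_n\ge l+2\varepsilon$ for infinitely many $n$, where $0<\varepsilon<1$. Fix a small $\tau>0$, and let $j<n$ be the largest index with $\sum_{j<k\le n}\beta_k\ge\tau$. As $n\to\infty$, we have $j\to\infty$ and this sum tends to $\tau$.

By (11), $\rho_k\le(e^\tau+o(1))\rho_n$ for $j<k\le n$. Using $\chi_k\sim e^{-b}|g_k|/\rho_k^{l-1}$ and (14), we get $\chi_k\ge l+\varepsilon$ for these $k$, provided $\tau$ is small enough and $n$ is large. Summing (12) gives

$$A_j^l-A_n^l\ge\varepsilon\tau-o(1),$$

which contradicts the convergence of $A_k^l$.

With (13), this proves $\chi_k\to l$, and then $c_k\to1$. So $\beta_k\sim le^b\rho_k^{l-2}$, and $\beta_k\to0$ forces $l>2$. By (11),

$$\rho_k^{2-l}-\rho_{k-1}^{2-l}\to(l-2)le^b.$$

Summation yields $k\beta_k\to1/(l-2)$. Since $x^{k-1}-x^k=g_k+o(|g_k|)$ and $c_k\to1$, we obtain (III). $\square$

## 4. Dual Convergence for Generic Metrics

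### 4.1. Regular Metrics

We return to the original coordinates. The norm $\|\cdot\|$ and all subdifferentials are now Euclidean, so $Q(p-J_rp)\in\partial_xf(J_rp,r)$. The metrics form an open cone of dimension $N=d(d+1)/2$.

Fix $x^*\in S(P)$. Write $y=x-x^*$, $\rho=\|y\|$ and $r(t)=r_0q^t$, and consider the definable sets

$$\Gamma_0=\{(x,g)\mid 0<\rho<1,\ g\in\partial\varphi(x)\},$$

$$\Gamma=\{(x,g,t)\mid 0<\rho<1,\ t\ge1,\ g\in\partial_xf(x,r(t))\}.$$

By monotonicity, $(x,g)\mapsto x+g$ is injective on the graph of a convex subdifferential. Hence $\dim\Gamma_0\le d$ and $\dim\Gamma\le d+1$. On $\Gamma$ we have the definable map $\lambda=(\theta'(f_i(x)/r(t)))_i$.

For a definable map $\Psi$ on $\Gamma_0$, let $\operatorname{Lim}_0\Psi$ be the set of its finite limits along sequences with $\rho\to0$. For a map on $\Gamma$, define $\operatorname{Lim}\Psi$ likewise, with $t\to\infty$. These sets embed in the frontiers of the images of $(\Psi,\rho)$ and $(\Psi,1/t)$, respectively. Therefore

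$$\dim\operatorname{Lim}_0\Psi\le d-1,\qquad \dim\operatorname{Lim}\Psi\le d.\tag{15}$$

Define the following sets, discarding the points whose first vector component is zero:

$$\begin{aligned}
E^0&=\operatorname{Lim}_0\big((a-1)y/\rho,\ g/\rho\big),\\
E^1_l&=\{(u,sw,s)\mid s>0,\ (u,w)\in\operatorname{Lim}_0(y/\rho,\ g/\rho^{l-1})\},&& l\in\mathcal L\cup\{2\},\\
E^2&=\operatorname{Lim}\big((a-1)y/\sqrt{r(t)},\ g/\sqrt{r(t)}\big),\\
E^3&=\operatorname{Lim}\big((\rho^{-1/t}-1)y/\rho,\ g/\rho,\ \lambda\big),\\
E^4_l&=\operatorname{Lim}\big(y/\rho,\ (l-2)tg/\rho,\ \lambda\big),&& l\in\mathcal L,\ l>2.
\end{aligned}$$

There are finitely many of them, and *none depends on $Q$*. For each such set $E$, let $E(Q)$ consist of the points of $E$ whose first two components $(u,w)$ satisfy $w=Qu$.

**Definition 4.1.** The metric $Q$ is *regular at $x^*$* if $E^0(Q)$ is empty and all the other sets $E(Q)$ are finite.

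**Lemma 4.1.** *The metrics that are not regular at $x^*$ form a definable set of dimension less than $N$. Every metric regular at $x^*$ satisfies* (N).

*Proof.* For $u\ne0$, the symmetric matrices with $Qu=w$ form an affine space of dimension $N-d$. Thus

$$\dim\{(e,Q)\mid e\in E(Q)\}\le\dim E+N-d.$$

By (15), this is less than $N$ for $E^0$, and at most $N$ for the other sets. Projecting onto $Q$ and applying the fiber dimension formula proves the first assertion.

In the metric $Q$, a Euclidean subgradient $g$ becomes $Q^{-1}g$. Each $\gamma\in\Sigma_l$ therefore yields a point $(u,Qu,s)\in E_l^1(Q)$ with $1/s=\gamma(u^TQu)^{(l-2)/2}$. So $\Sigma_l$ is finite. If $a-1\in\Sigma_2$, then $E^0(Q)$ is nonempty. Finally, each nonzero $z\in\mathcal Z$ yields the point $(a-1)(z,Qz)$ of $E^2(Q)$. $\square$

### 4.2. Convergence of the Multipliers

**Theorem 4.1.** *Assume* (S) *and* (H₁)–(H₃), *and let $Q$ be regular at $x^*\in S(P)$. There is a finite set $\mathcal M\subset S(D)$ such that, for every sequence generated by* (PPPA) *with $x^k\to x^*$, the sequence $(\lambda^k)$ converges to a point of $\mathcal M$.*

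*In particular, suppose that $(P)$ has a unique solution. Then, for every metric in an open set of full measure, $(\lambda^k)$ converges for all starting points and all errors allowed by* (H₃), *and only finitely many limits occur.*

*Proof.* Take $x^*=0$. By Lemma 4.1, Theorem 3.1 applies. Its conclusions do not depend on the choice of norm.

In regime (I), $p^k=a\delta_kz+o(\delta_k)$ for some $z\in\mathcal Z$. By Lemma 2.1(iii),

$$\lambda^k-\Lambda_{r_k}(a\delta_kz)\to0.$$

The bounded definable map $r\mapsto\Lambda_r(a\sqrt r\,z)$ has a limit as $r\searrow0$. So $(\lambda^k)$ converges to a point determined by $z$, and there are finitely many such points.

For the other regimes we interpolate. Let $p(t)$ be piecewise affine with $p(k)=p^k$, and put

$$x(t)=J_{r(t)}p(t),\qquad g(t)=Q(p(t)-x(t)),\qquad \lambda(t)=\Lambda_{r(t)}p(t).$$

For large $t$, the path $\lambda(t)$ is bounded and continuous, so its cluster set is connected. We show that this cluster set is finite. Below, $t\in[k,k+1]$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to the metric $Q$.

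In regime (II), $p^k=(1+\gamma)x^k+o(|x^k|)$ and $p^{k+1}=x^k+o(|x^k|)$. Hence $p(t)=sp^k+o(|x^k|)$ for some $s=s(t)\in[1/(1+\gamma),1]$. By Lemma 2.1(ii) and the homogeneity of $T_0$,

$$x(t)=T_0(p(t))+o(|x^k|)=sT_0(p^k)+o(|x^k|)=sx^k+o(|x^k|).$$

Therefore

$$g(t)=\gamma Qx(t)+o(|x(t)|),\qquad \|x(t)\|^{-1/t}\to1+\gamma.$$

Since $(x(t),g(t),t)\in\Gamma$, every cluster point of $\lambda(t)$ is the last component of a point of the finite set $E^3(Q)$.

In regime (III), put $v_k=x^{k-1}-x^k$ and $G=I-J_0$. We have $\delta_k=o(|v_k|)$ and $v_{k+1}=v_k+o(|v_k|)$. So $Gp^k$, $Gp^{k+1}$ and $p^k-p^{k+1}$ are all equal to $v_k+o(|v_k|)$. As $G$ is firmly nonexpansive, and in particular monotone,

$$\begin{aligned}
|Gp(t)-Gp^k|^2&\le\langle Gp(t)-Gp^k,\ p^{k+1}-p^k\rangle\\
&\le\langle Gp^{k+1}-Gp^k,\ p^{k+1}-p^k\rangle=o(|v_k|^2).
\end{aligned}$$

Thus $p(t)-x(t)=v_k+o(|v_k|)$ and $x(t)=x^k+o(|x^k|)$. It follows that

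$$(l-2)\,t\,g(t)=Qx(t)+o(|x(t)|).$$

Every cluster point of $\lambda(t)$ is now the last component of a point of the finite set $E_l^4(Q)$.

In all three regimes, $(\lambda^k)$ converges to a point of a finite set that does not depend on the sequence. The limit lies in $S(D)$ by Lemma 2.1(iv). The last assertion follows from Lemmas 2.2 and 4.1, because a definable set of dimension less than $N$ has a closure of measure zero. $\square$

**Remark 4.1.** If $\theta$ is bounded below and $x^k-x^\infty=o(\delta_k)$, then for any metric $(\lambda^k)$ converges to the $\theta^*$-center $\lambda^*$. Indeed, apply (2) to $(x^k,\lambda^k)$ and $(x^\infty,\lambda^*)$. Complementarity and the convexity of $\Theta$ give

$$\Theta(\lambda^k)-\Theta(\lambda^*)\le(\lambda^k-\lambda^*)\cdot F(x^k)/r_k\le o(1).$$

So every cluster point minimizes $\Theta$ over $S(D)$.

**Remark 4.2.** Theorem 4.1 extends to approximate subgradients of the penalty function. Suppose that

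$$Q(p^k-x^k)\in\partial_{\varepsilon_k}f(x^k,r_k),\qquad \varepsilon_k=o(r_k),$$

and define $\lambda_i^k=\theta'(u_i)$ with $u=F(x^k)/r_k$. Let $\tilde x^k=J_{r_k}p^k$ and $\tilde u=F(\tilde x^k)/r_k$. Add the approximate subgradient inequality at $x^k$ to the subgradient inequality for $L(\cdot,\Lambda_{r_k}p^k)$ at $\tilde x^k$. In the norm of $Q$, this gives

$$|x^k-\tilde x^k|^2+r_k\sum_i\int_{\tilde u_i}^{u_i}\big(\theta'(s)-\theta'(\tilde u_i)\big)\,ds\le\varepsilon_k.$$

Hence $(\tilde x^k)$ satisfies (PPPA) with errors $o(\delta_k)$, and each integral tends to zero. The numbers $\theta'(\tilde u_i)$ are bounded, and $\theta'$ is uniformly continuous on every half-line where it is bounded. Therefore $\lambda^k-\Lambda_{r_k}p^k\to0$.

### 4.3. Nonunique Primal Solutions

When $S(P)$ is not a singleton, $x^\infty$ depends on $Q$, so Lemma 4.1 alone does not show that $Q$ is regular at $x^\infty$. We overcome this by showing that the late iterations depend only weakly on $Q$.

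**Theorem 4.2.** *Assume* (S) *and* (H₁)–(H₃).

(a) *If the $f_i$ are differentiable and $\eta^k\equiv0$, then $(x^k,\lambda^k)$ converges to a point of $S(P)\times S(D)$ for almost every pair $(Q,x^0)$.*

(b) *In general, fix $x^0$ and let the errors $\eta^k$ be independent random vectors with densities. Then, for almost every $Q$, the same conclusion holds almost surely.*

*Proof.* Give $Q$ a positive density, independently of the errors. In case (a), also give $x^0$ an independent positive density. It suffices to show that $Q$ is almost surely regular at $x^\infty$.

*Step 1.* For each $j$, the pair $(Q,p^j)$ has a density and is independent of $(\eta^k)_{k>j}$. This is clear in case (b). In case (a), one step of the algorithm is inverted by

$$(Q,x)\mapsto\big(Q,\ x+Q^{-1}\nabla_xf(x,r_k)\big).$$

For bounded $x$ this map is definable. It is thus $C^1$ outside a set of lower dimension, whose image also has lower dimension. So it sends null sets to null sets, and the assertion follows by induction.

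*Step 2.* Let $\mathcal B$ be the set of pairs $(x^*,Q)$ with $x^*\in S(P)$ and $Q$ not regular at $x^*$. For bounded $x^*$ and fixed rational $l$, the constructions of §4.1 are definable with $x^*$ as a parameter. Hence $\mathcal B$ is a countable union of definable sets whose fibers over $x^*$ have dimension less than $N$.

Decompose these sets into $C^1$ cells, ordering the coordinates as $x^*,Q_1,\dots,Q_N$. Each cell lies in a graph $Q_i=\zeta(x^*,Q_1,\dots,Q_{i-1})$ with $\zeta$ locally Lipschitz. So $\mathcal B$ is covered by countably many Borel sets $B$ with two properties:

- the metrics occurring in $B$ lie in a compact set of positive definite matrices;
- there are an index $i$ and a constant $K$ such that, if $(x,Q),(x',Q')\in B$ and $Q,Q'$ differ only in coordinate $i$, then

$$\|Q-Q'\|\le K\|x-x'\|.\tag{16}$$

Fix one such set $B$.

*Step 3.* Run the algorithm from index $j$ with two metrics $Q,Q'$ occurring in $B$, using the same $p^j$ and the same later errors. Mark the second run with primes. In terms of the proximal map for $Q$,

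$$x'^k=J_{r_k}\big(p'^k+Q^{-1}(Q'-Q)(p'^k-x'^k)\big).$$

This map is nonexpansive in the metric $Q$. Summing over $k\ge j$ gives

$$\|x^\infty-x'^\infty\|\le C_B\|Q-Q'\|\,\ell_j',\qquad \ell_j'=\sum_{k\ge j}\|p'^k-x'^k\|,\tag{17}$$

where $C_B$ depends only on $B$.

Define $\ell_j$ in the same way for the unprimed run, and consider the event

$$\{(x^\infty,Q)\in B,\ \ KC_B\ell_j<1\}.$$

Fix $p^j$, the later errors, and all coordinates of $Q$ except $Q_i$. By (16) and (17), at most one value of $Q_i$ realizes the event. By Step 1 and Fubini's theorem, the event has probability zero.

Since $\ell_j\to0$ by Lemma 2.2, these events cover $\{(x^\infty,Q)\in B\}$ as $j$ varies. Thus $(x^\infty,Q)\notin\mathcal B$ almost surely, and Theorem 4.1 applies. $\square$

### 4.4. Three Examples in the Plane

Write $x=(s,y)$ and consider

$$\min\{s\mid \psi_1(y)-s\le0,\ \psi_2(y)-s\le0\}.$$

Here the $\psi_i$ are convex and $C^1$, with $\psi_i(0)=\psi_i'(0)=0$, and $\psi=\max(\psi_1,\psi_2)$ is positive away from $0$. Then $S(P)=\{0\}$, and $S(D)$ is the segment from $(1,0)$ to $(0,1)$.

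Take $\theta=\exp$, whose center is $(\frac12,\frac12)$, and $\eta^k\equiv0$. The iteration gives

$$Q\begin{pmatrix}s_{k-1}-s_k\\ y_{k-1}-y_k\end{pmatrix}=\begin{pmatrix}1-\lambda_1^k-\lambda_2^k\\ \lambda_1^k\psi_1'(y_k)+\lambda_2^k\psi_2'(y_k)\end{pmatrix},\qquad \ln\frac{\lambda_1^k}{\lambda_2^k}=\frac{\psi_1(y_k)-\psi_2(y_k)}{r_k}.\tag{18}$$

In particular, $\lambda_1^k+\lambda_2^k\to1$.

**Example 4.1 (the limit depends on the ratio).** Let $\psi_1=y^2/2$, $\psi_2=0$, $Q=I$ and $y_0>0$. For $z_k=y_k/\delta_k>0$, equation (18) becomes

$$z_k=z_{k-1}\big(R(z_k)+o(1)\big),\qquad R(z)=\frac{a}{1+(1+e^{-z^2/2})^{-1}}.$$

The function $R$ decreases from $2a/3$ to $a/2$. If $R(b)<1$, then for large $k$ the inequality $z_k\ge b$ forces $z_k\le cz_{k-1}$ with a fixed $c<1$. So eventually $z_k<b$. Likewise, eventually $z_k>b$ if $R(b)>1$. Hence

$$\lambda_1^k\to\min\{1,\max\{\tfrac12,a-1\}\}.$$

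For $q<4/9$ the limit is not the center, although all the hypotheses of [5, Theorem 4.1] hold. For $1/4<q<4/9$, the ratio $(f_0(x^k)-v)/r_k=-\ln\lambda_2^k$ is bounded, so [5, Theorem 3.1] fails too.

The gap is in [5, Lemma 3.3]. Its proof assumes that limits of vectors spanned by the gradients at $x^k$ are spanned by the gradients at $x^\infty$. Here the first span is $\mathbb R^2$ and the second is a line.

The same program shows that $o(\delta_k)$ cannot be replaced by $O(\delta_k)$ in (H₃), whatever the metric. Let $z_k$ alternate between $0$ and $1$, and put

$$x^k=\big(r_k\ln(1+e^{z_k^2/2}),\ \delta_kz_k\big).$$

This sequence satisfies (PPPA) with errors $O(\delta_k)$, and its multipliers alternate between two values.

For the next two examples, $Q$ is arbitrary. Fix a small $\varepsilon>0$, and take $|y_0|$ and $r_0$ small, with $|s_0-\psi(y_0)|<r_0$. By (4), all iterates stay near $0$. The first row of (18) then gives $|\lambda_1^k+\lambda_2^k-1|\le\varepsilon$, and hence $s_k=\psi(y_k)+O(r_k)$. The second row gives, uniformly in $k\ge1$,

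$$y_{k-1}-y_k=\frac{1+e_k}{Q_{22}}\big(\lambda_1^k\psi_1'(y_k)+\lambda_2^k\psi_2'(y_k)\big)+O(r_k),\qquad |e_k|\le\varepsilon.\tag{19}$$

**Example 4.2 (the limit depends on the starting point).** Let $\psi_1=\frac12\max(y,0)^2$ and $\psi_2=\frac12\max(-y,0)^2$, and suppose that $1+1/Q_{22}<b<a$. If $y_0>0$ is small and $r_0\le y_0^2$, induction in (19) gives $y_k\ge y_{k-1}/b$ and $r_k\le y_k^2$. Thus $y_k^2/r_k\to\infty$, and $\lambda^k\to(1,0)$. For $y_0<0$ the limit is $(0,1)$.

So, for an open set of metrics and small $r_0$, the set $\mathcal M$ of Theorem 4.1 has several points.

**Example 4.3 (smoothness is not enough).** Let

$$\psi_1=y^4,\qquad \psi_2=y^4+\varepsilon_0e^{-1/|y|}\sin(1/|y|).$$

For small $\varepsilon_0>0$, both functions are convex and $C^\infty$. If $y_0>0$ is small and $r_0\le y_0^3$, induction in (19) gives

$$r_k\le y_k^3,\qquad |y_k-y_{k-1}|\le Cy_{k-1}^3.$$

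Thus $1/y_k\to\infty$ with increments tending to zero. In particular $1/y_k=o(k)$, so $e^{-1/y_k}/r_k\to\infty$. By (18), both $(1,0)$ and $(0,1)$ are cluster points of $(\lambda^k)$.

For every metric, every ratio and all sufficiently small $r_0$, the dual sequence therefore diverges from an open set of starting points.

## 5. Concluding Remarks

Using the metric $Q$ amounts to running the Euclidean algorithm after a linear change of variables. Under (S) and (H₁)–(H₃), one random linear preconditioning thus secures dual convergence, in the senses of Theorems 4.1 and 4.2. Predicting the strongly active constraints from the limit, as suggested in [5], requires more care. In Example 4.1 with $q\le1/4$, the estimate $\lambda_2^k$ tends to zero although the second constraint admits a positive multiplier.

Two questions remain open here. First, we do not know whether a subanalytic program can have a divergent dual sequence for an exceptional metric. A discrete, time-dependent version of the non-oscillation theorems [7, 8] would be the natural tool for excluding this. Second, we have treated only geometric parameters and a constant metric. For a polynomially decreasing parameter, the errors in (3) need not be negligible in Steps 3 and 4 of the proof of Theorem 3.1, and a finer comparison with the exact proximal method would be needed.

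## References

1. Auslender, A., Cominetti, R., Haddou, M.: Asymptotic analysis for penalty and barrier methods in convex and linear programming. Math. Oper. Res. **22**, 43–62 (1997)
2. Graña Drummond, L.M., Peterzil, Y.: The central path in smooth convex semidefinite programs. Optimization **51**, 207–233 (2002)
3. Alvarez, F., Cominetti, R.: Primal and dual convergence of a proximal point exponential penalty method for linear programming. Math. Program. **93**, 87–96 (2002)
4. Cominetti, R., Courdurier, M.: Coupling general penalty schemes for convex programming with the steepest descent and the proximal point algorithm. SIAM J. Optim. **13**, 745–765 (2003)
5. Alvarez, F., Carrasco, M., Champion, T.: Dual convergence for penalty algorithms in convex programming. J. Optim. Theory Appl. **153**, 388–407 (2012)
6. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. of Math. **152**, 763–792 (2000)
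7. Non-oscillation of real analytic gradient trajectories. Preprint, arXiv:2612.21513 (2026)
8. Non-oscillation of gradient trajectories for definable potentials. Preprint, arXiv:2612.33902 (2026)
9. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
10. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
11. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
12. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
13. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
14. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
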